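# A differential game with exit costs and no value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum differential games in which each player steers its own state and can end the game by leaving its own domain. The exit costs are ordered. The domains may be merely Lipschitz, but each player has velocities pointing uniformly into and out of its domain. We ask how the running cost may couple the two controls if the game is to have a value. When the running cost separates the controls, the value exists and is continuous. Conversely, take any $C^2$ function on a product of two convex bodies that does not separate its variables. Adding auxiliary controls and separated terms, we obtain a game that satisfies Isaacs' condition and has no value on a nonempty open set of initial states. Its lower value is also discontinuous at an interior point. For the coupling $a_1b_2-a_2b_1$, the two players share one Lipschitz domain in $\mathbb R^8$.

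## 1 Introduction

Bagagiolo, Maggistro and Zoppello [2] studied a game in which two players move in two $C^2$ domains until one of them leaves. They proved that the lower and upper values are continuous and are the unique viscosity solutions of the corresponding Dirichlet problems. In particular, the game has a value under Isaacs' condition.

Their argument requires a *non-anticipating tuning*: a causal rule that turns a control admissible from one point into a control admissible from a nearby point, at almost the same cost. They obtain it from Soner's construction [13], which shifts the control in time. To estimate the cost after the shift, they assume that the running cost is *separated*:

$$\ell(x,y,a,b)=\ell_1(x,y,a)+\ell_2(x,y,b). \tag{1}$$

They remark that the smoothness of the boundaries can be weakened, and they end by suggesting that (1) can probably be removed.

Soner's construction needs only an inward cone condition, so its natural setting is that of Lipschitz domains. We ask whether, in that setting, (1) is a feature of the method or of the game. The problem is given by the system

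$$X'=f(X,\alpha),\quad X(0)=x\in\overline\Omega_X,\qquad Y'=g(Y,\beta),\quad Y(0)=y\in\overline\Omega_Y, \tag{2}$$

and by the cost

$$J(x,y,\alpha,\beta)=\int_0^\tau e^{-\lambda t}\ell(X,Y,\alpha,\beta)\,dt+e^{-\lambda\tau}\psi(X(\tau),Y(\tau)), \tag{3}$$

where $\tau$ is the first time at which a player exits. Player $X$ minimizes and player $Y$ maximizes. With ordered exit costs, and under the controllability assumption of Section 3, we prove the following.

a) If (1) holds, the game has a continuous value.

b) With a bilinear coupling, the value can fail to exist on an open set, although Isaacs' condition holds.

c) Up to auxiliary controls and separated terms, every non-separated $C^2$ coupling produces the same failure.

*Point a): Sections 3 and 4.* Games in which each player must respect its own state constraint are treated in Bardi–Koike–Soravia [3] and Bettiol–Cardaliaguet–Quincampoix [5]. More recently, Bettiol–Rouot [7] proved regularity and existence of the value for general closed constraint sets, under suitable assumptions on the data, by means of a non-anticipative Filippov theorem. Theorem 2 is a result of this kind for exit costs. Its proof combines Soner's construction with Friedman's discrete games [11]. It is included to complete the equivalence in point c).

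*Point b): Section 5.* This is the main part of the paper. Bettiol–Quincampoix–Vinter [6] showed that the value may fail to exist under Isaacs' condition when the players are subject to a common constraint. Here each player alone decides whether its own constraint is respected, and we know of no earlier counterexample in this controllable setting.

The mechanism is as follows. Suppose that the cost contains $a\wedge b=a_1b_2-a_2b_1$, and that $X$ repeats the control of $Y$ with a delay $h$. Then $X$ pays about $h\int\beta\wedge\beta'\,dt$. This is of order one if $\beta$ rotates on a time scale comparable to $h$. We construct a boundary containing a self-similar network of curves, on which $Y$ can rotate at any dyadic scale. Player $X$ cannot ignore the small rotations, because the network lets $Y$ amplify a microscopic separation into a macroscopic one. Thus exact copying costs nothing, while every positive delay costs a fixed amount.

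Three ingredients have antecedents elsewhere. The generation of energy by a delay is familiar from teleoperation (Anderson–Spong [1]). The amplification rests on the absence of dominated vertices, as in pursuit on graphs (Nowakowski–Winkler [12]). The effect of instantaneous reactions on continuous pursuit games is studied in Bollobás–Leader–Walters [8].

*Point c): Section 6.* We reduce a general coupling to the situation of Section 5. We also deduce that, in our domain, non-anticipating tunings cannot be close to the original control in $L^1$. This contrasts with the $W^{1,1}$ estimates of Bettiol–Bressan–Vinter [4] and Bressan–Facchi [9] for smooth or convex constraints. Our boundary is not piecewise smooth, and we make no claim about coupled costs on piecewise smooth domains.

## 2 The problem

Let $\Omega_X,\Omega_Y$ be open subsets of Euclidean spaces, and let $A,B$ be compact control sets. We write $\mathcal A,\mathcal B$ for the sets of measurable controls, identified when equal almost everywhere, and $\mathbb B$ for the closed unit ball. For the solutions of (2), put

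$$\tau_X=\inf\{t\ge0: X(t)\notin\overline\Omega_X\},\qquad \tau_Y=\inf\{t\ge0: Y(t)\notin\overline\Omega_Y\},\qquad \tau=\min\{\tau_X,\tau_Y\}.$$

In (3), $\psi$ stands for $\psi_X$ if $\tau_X<\tau_Y$, for $\psi_Y$ if $\tau_Y<\tau_X$, and for $\psi_{XY}$ if $\tau_X=\tau_Y<\infty$. The exit term is zero if $\tau=\infty$. The standing hypotheses are those of [2], without the smoothness of the boundaries.

**(H1)** We have $\lambda>0$. The functions $f,g,\ell$ are continuous, bounded, and Lipschitz in the states uniformly in the controls. We denote by $M\ge1$ a bound for $f,g$ and by $L$ their Lipschitz constant.

**(H2)** The exit costs $\psi_X,\psi_Y,\psi_{XY}$ are bounded and continuous on $\partial\Omega_X\times\overline\Omega_Y$, $\overline\Omega_X\times\partial\Omega_Y$ and $\partial\Omega_X\times\partial\Omega_Y$, respectively. On the last set,

$$\psi_Y\le\psi_{XY}\le\psi_X .$$

We allow costs of either sign. Adding $\lambda C$ to $\ell$ and $C$ to the exit costs only adds $C$ to $J$.

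A map between sets of controls is *non-anticipating* if, for every $t$, controls that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. Let $\Gamma$ and $\Xi$ be the sets of non-anticipating maps $\mathcal B\to\mathcal A$ and $\mathcal A\to\mathcal B$. The lower and upper values in the sense of Elliott–Kalton [10] are

$$\underline V(x,y)=\inf_{\gamma\in\Gamma}\sup_{\beta\in\mathcal B}J(x,y,\gamma[\beta],\beta),\qquad \overline V(x,y)=\sup_{\xi\in\Xi}\inf_{\alpha\in\mathcal A}J(x,y,\alpha,\xi[\alpha]).$$

The game *has a value* if $\underline V=\overline V$. *Isaacs' condition* says that, for all $x,y,p,q$, the operations $\max_a$ and $\min_b$ commute on

$$-f(x,a)\cdot p-g(y,b)\cdot q-\ell(x,y,a,b).$$

## 3 Controllability

**Assumption 1.** There is $c\in(0,1]$ for which the following conditions, and their analogues for $X$, hold.

i) For every $\bar y\in\overline\Omega_Y$ there is $b\in B$ such that $y+s\,g(\bar y,b)+cs\mathbb B\subset\overline\Omega_Y$ whenever $y\in\overline\Omega_Y$, $|y-\bar y|\le c$ and $0\le s\le c$.

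ii) For every $\bar y\in\partial\Omega_Y$ there is $b\in B$ such that $\bar y+s\,g(\bar y,b)+cs\mathbb B$ is disjoint from $\overline\Omega_Y$ for $0<s\le c$.

For bounded $C^2$ domains, this follows by compactness from the controllability assumption of [2]. The next lemma is Soner's construction with a delay fixed in advance, as in [2].

**Lemma 1.** *Assume (H1) and Assumption 1, and fix $T>0$. There are $C,h_0>0$ with the following property. If $0<h\le h_0$ and $y_1,y_2\in\overline\Omega_Y$ satisfy $|y_1-y_2|\le ch/4$, there is a map $\beta\mapsto\tilde\beta$ for which the trajectories and exit times $(Y,\tau_Y)$ of $(y_1,\beta)$ and $(\tilde Y,\tilde\tau_Y)$ of $(y_2,\tilde\beta)$ satisfy:*

*i) the restriction of $\beta$ to $[0,t]$ determines that of $\tilde\beta$ to $[0,t+h]$;*

*ii) $\tilde\tau_Y\ge\min\{\tau_Y,T\}$, and $\tilde\tau_Y\le\tau_Y+Ch$ if $\tau_Y<T$;*

*iii) $|\tilde Y-Y|\le Ch$ on $[0,\min\{\tau_Y,T\}]$;*

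*iv) if $\varphi(t,b)$ is continuous, bounded by $1$ and $1$-Lipschitz in $t$, then for $s\le\min\{\tau_Y,T\}$,*

$$\Big|\int_0^s\big(\varphi(t,\tilde\beta(t))-\varphi(t,\beta(t))\big)dt\Big|\le Ch .$$

*The same holds for player $X$.*

*Proof.* Choose $t^*=T/N$ so small that $Mt^*\le c$ and $e^{Lt^*}(M+c/2)\le M+c$. Put $h_j=(4(M+1)/c)^jh$.

The control $\tilde\beta$ is built in stages $j=0,\dots,N-1$. Stage $j$ first uses, for a time $h_j$, the control $b_j$ given by Assumption 1 i) at $\bar y=Y(jt^*)$. It then replays $\beta$ on $[jt^*,(j+1)t^*)$. If $\tau_Y<T$, we interrupt the replay when it reaches $\tau_Y$, and use from then on the control given by Assumption 1 ii) at $Y(\tau_Y)$. Otherwise we use a fixed constant after the last stage.

The replay is always late by at least $h$. Moreover, two controls that agree on $[0,t]$ either have the same exit time or both have exit time at least $t$. This gives i).

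Suppose that stage $j$ starts at $y'\in\overline\Omega_Y$ with $|y'-\bar y|\le ch_j/4$, as is the case for $j=0$. Put $w=g(\bar y,b_j)$. After a time $s\le h_j$, the state differs from $y'+sw$ by at most $L(M+1)h_js$, which is at most $cs/4$ if $h_0$ is small. Hence it lies in $\overline\Omega_Y$.

During the replay, set

$$\Delta(t)=\tilde Y(t+h_0'+\dots+h_j')-Y(t)-h_jw,$$

where $h_i'=(4(M+1)/c)^ih$ is the length of the $i$-th inserted interval. Initially $|\Delta|\le ch_j/2$, and $|\Delta'|\le L(|\Delta|+Mh_j)$. By the choice of $t^*$, we have $|\Delta|\le ch_j$ throughout the replay. So the state stays in $\overline\Omega_Y$, by Assumption 1 i). The error at the end of the stage is at most $(M+1)h_j=ch_{j+1}/4$, which closes the induction.

At an interruption, the state is within some $\varrho\le Ch$ of $Y(\tau_Y)$. Let $w$ now be the outward velocity at that point. After a further time $s=2\varrho/c$, the state is within $\varrho+Ls(\varrho+Ms)\le cs$ of $Y(\tau_Y)+sw$, so it is outside $\overline\Omega_Y$. This proves ii).

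Finally, the inserted intervals have total length $O(h)$, and each replayed interval is shifted by $O(h)$. This gives iii) and, by a change of variable, iv). ∎

## 4 The lower and the upper value for a separated cost

**Theorem 2.** *Assume (H1), (H2), Assumption 1 and (1). Then $\underline V=\overline V$, and this function is continuous on $\overline\Omega_X\times\overline\Omega_Y$.*

*Proof.* Fix $\varepsilon>0$ and a bounded set of initial states. Choose $T$ so large that all costs incurred after time $T-1$ total at most $\varepsilon/2$ in absolute value. Let $h$ be small, with $T/h$ an integer. Take two initial states $z_i=(x_i,y_i)$ in the bounded set, with $|z_1-z_2|\le ch/4$. Lemma 1 turns a control $\alpha$ for $x_2$ into a control $\tilde\alpha$ for $x_1$, and a control $\beta$ for $y_1$ into a control $\tilde\beta$ for $y_2$.

1\) We claim that, for small $h$ and all $\alpha,\beta$,

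$$J(z_1,\tilde\alpha,\beta)\le J(z_2,\alpha,\tilde\beta)+2\varepsilon. \tag{4}$$

Use superscripts $1,2$ for these two plays, and put $s=\min\{\tau_X^2,\tau_Y^1,T\}$. Both plays last at least until $s$. By Lemma 1 iii) and iv), applied separately to $\ell_1$ and $\ell_2$, their running costs up to $s$ differ by $O(h)$. This proves (4) if $s\ge T-1$.

If $s<T-1$, both plays end in $[s,s+Ch]$, at points whose distance is $O(h)$. By Lemma 1 ii), $\tau_X^1\le\tau_Y^1$ implies $\tau_X^2\le\tau_Y^2$, and likewise with strict inequalities. Hence the type of exit in play 1 is no higher than in play 2, in the order $\psi_Y,\psi_{XY},\psi_X$.

If the types agree, (4) follows from the uniform continuity of the exit costs on bounded sets. If they differ, both exit points are within $O(h)$ of one point of $\partial\Omega_X\times\partial\Omega_Y$, and we also use the ordering in (H2) at that point.

2\) Let $J_T$ count only the costs incurred strictly before $T$. It depends only on the controls on $[0,T]$. Divide $[0,T]$ into blocks of length $h$. Let $V_h^+$ be the value of the game with payoff $J_T$ in which, on each block, $X$ chooses its control first and $Y$ answers. Define $V_h^-$ with the opposite order. These games have finitely many stages, so backward induction gives both players $\varepsilon$-optimal strategies.

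A strategy of the player who moves first is non-anticipating. It can also be played, block by block, against any non-anticipating strategy of the opponent. Therefore

$$V_h^--2\varepsilon\le\underline V,\ \overline V\le V_h^++2\varepsilon .$$

3\) Take an $\varepsilon$-optimal strategy of $Y$ for $V_h^+(z_1)$ and one of $X$ for $V_h^-(z_2)$. The first $j-1$ blocks of $\alpha,\beta$ determine the first $j$ blocks of $\tilde\alpha,\tilde\beta$. So we can construct $\alpha,\beta$ inductively, with $\beta$ the answer to $\tilde\alpha$ and $\alpha$ the answer to $\tilde\beta$. By (4),

$$V_h^+(z_1)\le V_h^-(z_2)+6\varepsilon .$$

Thus $\max\{\underline V,\overline V\}(z_1)\le\min\{\underline V,\overline V\}(z_2)+10\varepsilon$. Both assertions follow. ∎

## 5 A game without a value

Let $W\subset\mathbb R^k$ be compact and convex, with $0$ in its interior. Let $m\in C^2(W\times W)$, and put $\omega(w)=D_1m(w,w)$, where $D_1$ is the gradient in the first variable.

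**Assumption 2.** The function $m$ is convex in its first variable and concave in its second. Moreover, $m(w,w)=0$ for all $w$, $\omega(0)=0$, and $\omega$ is not a gradient field in the interior of $W$.

The model case is $W=[-1,1]^2$ and $m(u,w)=u_1w_2-u_2w_1$. In general, convexity gives

$$m(u,w)\ge\omega(w)\cdot(u-w),\qquad\text{and in particular}\quad m(u,0)\ge0. \tag{5}$$

Points of the state space are written $(\sigma,\zeta,z,s)\in\mathbb R\times\mathbb R^4\times\mathbb R^k\times\mathbb R$, and superscripts denote these components. Put $U=[-1,1]\times[-1,1]^4\times W\times[-1,1]$. We consider the game

$$X'=\alpha+\rho(X)\alpha^*,\quad(\alpha,\alpha^*)\in U\times\mathbb B,\qquad\qquad Y'=\beta\in U, \tag{6}$$

$$\ell=K\min\{|x-y|,1\}+m(a^z,b^z),\qquad \psi_X=K,\qquad\psi_Y=\psi_{XY}=0. \tag{7}$$

Here $K>0$, and $\rho$ is Lipschitz with values in $[0,1]$. Hypotheses (H1) and (H2) hold, with $M=1+\max_U|u|$. Isaacs' condition holds by the minimax theorem for continuous concave-convex functions on compact convex sets.

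**Theorem 3.** *Let Assumption 2 hold, and let $\lambda>0$. There are $K$, $\rho$ and a domain $\Omega\subset\mathbb R^{6+k}$ lying between two Lipschitz graphs such that the game (6)–(7), with $\Omega_X=\Omega_Y=\Omega$, satisfies Assumption 1 and has the following properties:*

*i) $\overline V-\underline V$ is bounded below by a positive constant on a nonempty open subset of $\Omega\times\Omega$;*

*ii) $\underline V$ is discontinuous at a point of $\Omega\times\Omega$.*

### 5.1 A self-similar network

Fix $v\in C^1([0,1];W)$, vanishing outside $[1/3,2/3]$, such that

$$\int_0^1v\,d\theta=0,\qquad c_0:=\int_0^1v\cdot(\omega\circ v)'\,d\theta>0. \tag{8}$$

Such a curve exists. Integration by parts shows that $c_0$ is minus the circulation of $\omega$ along $v$. Since $\omega$ is not a gradient, some smooth loop in $W$ based at $0$ has negative circulation. Traverse it in a very short time, so that its integral is small. Then cancel this integral by going out and back along a short segment, which adds no circulation.

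Choose vectors $p_i\in\mathbb R^4$, $i\in\mathbb Z_{13}$, with $|p_i|\le1/3$ and any four of them linearly independent. Points on the moment curve, suitably scaled, will do.

We work in the space of the variables $(\sigma,\zeta,z)$, and call $\sigma$ the *date*. A *node of size $r$* is a point

$$(t,rp_i,0),\qquad r\in2^{\mathbb Z},\quad t\in r\mathbb Z,\quad i\in\mathbb Z_{13}.$$

Put

$$D_{1/2}=\{1,6\},\qquad D_1=\{2,5\},\qquad D_2=\{3,4\}.$$

Two nodes $(t,r'p_i,0)$ and $(t+r,rp_j,0)$ are joined by an *edge of size $r$* when $r/r'\in\{1/2,1,2\}$ and $j-i\in D_{r/r'}$. This edge is the curve

$$E(t+\theta r)=\Big(t+\theta r,\ (1-\theta)r'p_i+\theta rp_j,\ r\int_0^\theta v\Big),\qquad0\le\theta\le1.$$

We call it *descending*, *level* or *ascending* according as $r/r'$ is $1/2$, $1$ or $2$. Two descending and two level edges leave every node. Two ascending edges leave a node of size $r'$ if its date is in $2r'\mathbb Z$. The velocity along any edge, completed by the $s$-component $1$, belongs to $U$.

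Let $\mathcal N$ be the union of all edges and of the axis $\{\zeta=0,\ z=0\}$.

**Lemma 4.** *The set $\mathcal N$ is closed, and there is $\delta>0$ such that the following hold.*

*i) An interior point of an edge is not a node and lies on no other edge.*

*ii) A node of size $r$ is at distance greater than $4\delta r$ from every other point of $\mathcal N$ with the same date. Every point of the middle third of an edge $E$ of size $r$ is at distance greater than $4\delta r$ from $\mathcal N\setminus E$.*

*iii) If two distinct edges of the same size leave a node $S$, then $S$ is the only node from which edges lead to both their endpoints.*

*Proof.* At an interior point of an edge, $\zeta=\nu'p_i+\nu p_j$ with $\nu,\nu'>0$. By linear independence, $\zeta$ determines $\{i,j\}$ and the two coefficients, and is not a multiple of a single $p_l$. The condition $j-i\in\{1,\dots,6\}$ determines the order of $i,j$ and the ratio $r/r'$. Then $r=\nu'\,r/r'+\nu$ and $\theta=\nu/r$, and the date determines $t$. This proves i).

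On an edge of size $r$, $|\zeta|$ is comparable to $r$ and $|z|=O(r)$. Hence the edges are locally finite away from the axis, and $\mathcal N$ is closed. The network is invariant under dilation by $2$. Its part in any region $\{|\zeta|\le R\}$ is periodic in the date. So ii) has to be checked only for finitely many nodes and edges of size $1$. For these it follows from i) and local finiteness.

In iii), the labels of the two endpoints form a translate of some $D_{r/r'}$. Their difference is $\pm5$, $\pm3$ or $\pm1$ modulo $13$, which identifies $r/r'$. The translate then identifies the label of $S$. ∎

By i) and local finiteness, a continuous curve in $\mathcal N$ that is parametrized by the date and ends at a node of size $r$ follows a single edge during its last $r$ units of time. We need an approximate version of this fact.

**Lemma 5.** *The following holds for all sufficiently small $\eta>0$. Let $S$ be a node of size $r$ and date $t$. Let $P$ be an $M$-Lipschitz curve on $[t-r,t]$ such that*

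$$|P^\sigma(u)-u|\le\eta r,\qquad \operatorname{dist}(P(u),\mathcal N)\le\eta r\quad\text{for all }u,\qquad |P(t)-S|\le\delta r .$$

*Then some edge $E$ ending at $S$ satisfies $|P-E|\le\delta r/4$ on $[t-r,t]$.*

*Proof.* By dilation and periodicity, it suffices to consider finitely many nodes of size $1$. Suppose that the assertion fails at one of them along a sequence $\eta\to0$. A subsequence of the curves converges uniformly to a curve in $\mathcal N$ parametrized by the date. By Lemma 4 ii), the limit ends at $S$. It is therefore an edge ending at $S$, a contradiction. ∎

### 5.2 Proof of Theorem 3

We write $\|m\|=\max|m|$.

1\) *The data.* Let $C_1$ be the constant of step 7, which depends only on $v$ and $\omega$. Fix $\Lambda\ge1$ and $0<\eta\le\min\{\delta,1/2\}$ such that Lemma 5 holds and

$$C_1(\Lambda^{-1}+\eta)\le c_0/4 .$$

Put $\mu=e^{-5\lambda}c_0\eta/8$. A number $r_0\in2^{\mathbb Z}$, $r_0\le1/8$, will be fixed in step 8, independently of $K$.

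Let $d(\sigma,\zeta,z)$ be the distance from $\mathcal N$, and define

$$\phi(\sigma,\zeta,z)=\min\Big\{1,\frac{\sigma^+}{r_0}\Big\}\Big(1+\min\{\Lambda d(\sigma,\zeta,z),\tfrac12\}\Big)-1,$$

$$\Omega=\{\phi(\sigma,\zeta,z)<s-\sigma<-\phi(-\sigma,\zeta,z)\}.$$

This domain lies between two Lipschitz graphs whose vertical distance is at least $1/2$. Both players can move with unit speed in either direction of the $s$-axis, so Assumption 1 holds. The closure $\overline\Omega$ contains every point with $(\sigma,\zeta,z)\in\mathcal N$ and $s=\sigma\ge0$. The domain $\Omega$ contains every point with $s=\sigma=0$.

Fix a unit vector $\zeta^0\in\mathbb R^4$, and put

$$y^0=(0,\zeta^0,0,0),\qquad\bar y=(0,r_0p_0,0,0).$$

Let $\rho$ be radial about $y^0$, equal to $1$ within distance $1/4$ of $y^0$, and equal to $0$ beyond distance $1/2$. The whole game is invariant under the reflection $(\sigma,s)\mapsto(-\sigma,-s)$.

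2\) *The lower value.* If $x=y$, player $X$ can take $\alpha=\beta$ and $\alpha^*=0$. The running cost then vanishes and any exit is simultaneous. Hence

$$\underline V(y,y)\le0\qquad\text{for all }y\in\overline\Omega. \tag{9}$$

If $x\ne y$ are close to $y^0$, player $X$ takes $\alpha=\beta$ throughout. He takes $\alpha^*=(y-x)/|y-x|$ up to time $|x-y|$, and $\alpha^*=0$ afterwards. During this short time both states stay in $\Omega\cap\{\rho=1\}$, and from then on they coincide. Thus

$$\underline V(x,y)\le K|x-y|^2\qquad\text{near }(y^0,y^0). \tag{10}$$

3\) *Defaults.* We shall construct a strategy of $Y$ that never leaves $\overline\Omega$. Say that $X$ *defaults* if, at some time $t\le5$, either $X(t)\notin\overline\Omega$ or $|X(t)-Y(t)|\ge\eta r_0$.

After a default, either $X$ exits by time $6$, or the distance stays at least $\eta r_0/2$ for a time $\eta r_0/(4M)$. In both cases,

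$$J\ge Ke^{-6\lambda}\frac{(\eta r_0)^2}{8M}-\frac{\|m\|}{\lambda}.$$

Choose $K$ so that the right-hand side is at least $\mu$. If $Y$ observes at a node that a default has occurred, he stops there forever. In steps 4–8 we may therefore assume that there is no default.

4\) *The lag.* Starting from $y$ close to $y^0$, player $Y$ moves to $y^0$ in a time $t_y\le1$, with $t_y=O(|y-y^0|)$. He then moves along a segment to $\bar y$ in two units of time, with $\beta^z=0$. In steps 4–7, time is measured from his arrival at $\bar y$.

Suppose that $X^s(0)\le0$. In the opposite case, $Y$ uses the reflection of the strategy below. Player $Y$ now runs along edges of $\mathcal N$, with $Y^\sigma(t)=Y^s(t)=t$. He begins with two fixed level edges, and he stops forever at the first node of date at least $1$.

The nodes he visits will have size at most $r_0$. So $X$ remains outside the support of $\rho$, and $X'=\alpha$. Put

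$$P=(X^\sigma,X^\zeta,X^z),\qquad h(t)=t-X^\sigma(t).$$

The *lag* $h$ is nondecreasing, and $X^s(t)\le t$. For $t\ge2r_0$ we have $X^\sigma(t)\ge r_0$. Since $X(t)\in\overline\Omega$, it follows that

$$h\ge X^s-X^\sigma\ge\min\{\Lambda d(P),1/2\}.$$

Also $h<\eta r_0<1/2$. Therefore

$$h(t)\ge0,\qquad d(P(t))\le h(t)/\Lambda\qquad\text{for }t\ge2r_0. \tag{11}$$

5\) *The rules at the nodes.* Let $Y$ be at a node $S$ of size $r$ and date $t\ge2r_0$. Say that $X$ is *near* if $|P(t)-S|\le\delta r$. We call the node

- *tight* if $X$ is near and $h(t)\le\eta r/2$;
- *locked* if $X$ is near and $\eta r/2<h(t)\le\eta r$;
- *loose* in all other cases.

Player $Y$ chooses the next edge by the following rules, resolving any remaining choice in a fixed way.

(R1) At a tight node with $h(t)=0$, let $E_1,E_2$ be the two level edges. Take $E_2$ if $P=E_1$ on some right neighbourhood of $t$, and take $E_1$ otherwise.

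(R2) At a tight node with $h(t)>0$, take a descending edge.

(R3) At a locked node, take a level edge.

(R4) At a loose node, take an ascending edge if one exists, and a level edge otherwise. Let $\hat r\in\{r,2r\}$ be its size. If $X$ is not near, choose the endpoint $S'$ so that no edge ending at $S'$ starts within $\delta\hat r/4$ of $P(t)$.

The last choice is possible. By Lemma 4 ii), at most one node of date $t$ and size at least $\hat r/2$ lies within $\delta\hat r/4$ of $P(t)$. That node is not $S$, since $X$ is not near. By Lemma 4 iii), it is not joined to both candidate endpoints.

The rules are non-anticipating. For (R1), note that the choice made at time $t$ is determined by the control of $X$ on $[0,t']$, for any $t'>t$.

6\) *The sequence of nodes.* Since there is no default and $\eta\le\delta$, a node of size $r_0$ is never loose. Hence the sizes never exceed $r_0$.

After (R1), the next node is not tight with $h=0$. Otherwise (11) and Lemma 4 ii) would show that $P$ runs in $\mathcal N$ between the same two nodes as $Y$. Then $P$ would follow the same edge as $Y$, which (R1) excludes.

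Rule (R2) can be applied only finitely many times in succession, because the lag is positive and nondecreasing.

After (R3), the size is unchanged and $h>\eta r/2$, so the next node is not tight.

Consider (R4). If $h(t)>\eta r$, the next node is not tight, and it is loose if the edge is level. If $X$ is not near, the next node $S'$ is loose. Indeed, otherwise the lag is at most $\eta\hat r$ along the edge, and (11) allows us to apply Lemma 5. This gives an edge ending at $S'$ that starts within $\delta\hat r/4$ of $P(t)$, contrary to the choice of $S'$.

The play therefore has the following form. After the two initial edges, there is at most one use of (R1), followed by finitely many descents. From then on the sizes are nondecreasing. At each size there is a possibly empty run of locked nodes, followed by at most two loose nodes. In particular, there are finitely many decisions, so the strategy is well defined.

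Call an edge *good* if both its endpoints are locked. The other edges have total duration at most

$$2r_0+r_0+r_0+\sum_{r\in2^{\mathbb Z},\ r\le r_0}(r+r+2r)=12r_0. \tag{12}$$

7\) *The cost of a good edge.* Let $Y$ traverse a good edge $E$ during $[t,t+r]$. On this interval, $\eta r/2<h\le\eta r$. By Lemma 5, $P$ stays within $\delta r/4$ of some edge with the same endpoint. That edge starts within $5\delta r/4$ of $E(t)$. By Lemma 4 ii) it starts at $E(t)$, so it is $E$.

Let $u$ be in the middle third of $[t,t+r]$. A point of $\mathcal N$ nearest to $P(u)$ is within $2\delta r$ of $E(u)$. By Lemma 4 ii), it has the form $E(u^*)$. By (11),

$$|P(u)-E(u^*)|\le h(u)/\Lambda,\qquad\text{hence}\qquad|u^*-u+h(u)|\le h(u)/\Lambda .$$

Put $e=X^z-Y^z$ and $b(u)=\beta^z(u)=v((u-t)/r)$. Taylor's formula for $E^z$ gives

$$e(u)=-h(u)\,b(u)+O\big((\Lambda^{-1}+\eta)\,\eta r\big), \tag{13}$$

with a constant depending only on $v$.

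The function $\omega\circ b$ vanishes outside the middle third, and its total variation does not depend on $r$. We use (5), integrate by parts, and apply (13) and (8). With $\Delta h=h(t+r)-h(t)$, this yields

$$\begin{aligned}\int_t^{t+r}m(\alpha^z,\beta^z)\,du&\ge\int_t^{t+r}\omega(b)\cdot e'\,du=-\int_t^{t+r}e\cdot(\omega\circ b)'\,du\\&\ge c_0h(t)-C_1\Delta h-C_1(\Lambda^{-1}+\eta)\eta r,\end{aligned}$$

where $C_1$ depends only on $v$ and $\omega$. By step 1,

$$\int_t^{t+r}m(\alpha^z,\beta^z)\,du\ge\frac{c_0\eta}{4}\,r-C_1\Delta h. \tag{14}$$

8\) *Proof of i).* We return to the original time. Player $Y$ stops by time $5$. Whenever $\beta^z=0$, the running cost is nonnegative by (5), and the exit costs are nonnegative as well.

By (12), the good edges have total duration at least $1-12r_0$. Their increments $\Delta h$ sum to at most $\eta r_0$. Freezing the discount factor on an edge of size $r$ causes an error of at most $\lambda\|m\|r^2$, and these errors sum to at most $2\lambda\|m\|r_0$. Summing (14), we obtain

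$$J\ge2\mu(1-12r_0)-(C_1+2\lambda\|m\|+12\|m\|)\,r_0-\|m\|\,t_y .$$

Fix $r_0$ so small that the right-hand side is at least $\mu-\|m\|t_y$. By step 3, the bound $J\ge\mu-\|m\|t_y$ also holds when $X$ defaults. Hence

$$\overline V(x,y)\ge\mu-O(|y-y^0|)\qquad\text{near }(y^0,y^0).$$

Together with (10), this proves i).

9\) *Proof of ii).* Start from $y=\bar y$ and $x_\varepsilon=\bar y-\varepsilon\mathbf e_\sigma$, where $\mathbf e_\sigma$ is the unit vector of the $\sigma$-axis and $\varepsilon>0$ is small. Player $Y$ omits the preliminary motion of step 4.

The lag is now at least $\varepsilon$, so (R1) is never used. The control of $Y$ on each edge is therefore determined by the play before that edge. Given $\gamma\in\Gamma$, we can thus construct, edge by edge, a control $\beta$ that obeys the rules against $\gamma[\beta]$. Steps 3–8 give $J(x_\varepsilon,\bar y,\gamma[\beta],\beta)\ge\mu$.

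Hence $\underline V(x_\varepsilon,\bar y)\ge\mu$ for all small $\varepsilon>0$, whereas $\underline V(\bar y,\bar y)\le0$ by (9). ∎

**Remark 6.** The control $\alpha^*$ is needed only for (10). With $\rho\equiv0$, both players have the same simple motion. The proof then still gives ii), and also $\underline V(\bar y,\bar y)\le0<\mu\le\overline V(\bar y,\bar y)$.

Moreover, the strategy of $Y$ never exits, and the strategy of $X$ in step 2 exits only when $Y$ does. So Theorem 3 also holds for the game in which each player is required to stay in $\overline\Omega$.

## 6 On general couplings and non-anticipating tunings

Let $A_0,B_0$ be convex bodies, that is, compact convex subsets of Euclidean spaces with nonempty interior. We say that a game *has coupling* $\ell_0:A_0\times B_0\to\mathbb R$ if its control sets are products $A_0\times A_1$ and $B_0\times B_1$, and its running cost is $\ell_0(a_0,b_0)$ plus a function of the form (1).

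**Theorem 7.** *Let $\ell_0\in C^2(A_0\times B_0)$. Consider all games with coupling $\ell_0$ that satisfy (H1), (H2), Assumption 1 and Isaacs' condition. The following are equivalent:*

*i) $\ell_0$ is the sum of a function of $a_0$ and a function of $b_0$;*

*ii) each of these games has a value;*

*iii) in each of these games, $\underline V=\overline V$ on a dense set;*

*iv) in each of these games, $\underline V$ is continuous in $\Omega_X\times\Omega_Y$.*

*Proof.* By Theorem 2, i) implies the other three statements.

Suppose that i) fails. After relabelling the controls by translations, we may assume that $0$ is interior to $A_0$ and to $B_0$. Put $W=A_0\times B_0$, and write its points as $w=(w^1,w^2)$. Define

$$m(u,w)=\ell_0(u^1,w^2)-\ell_0(w^1,w^2)+C\big(|u|^2-|w|^2\big)-D_1\ell_0(0,0)\cdot(u^1-w^1).$$

For large $C$, this function is convex in $u$ and concave in $w$. It vanishes on the diagonal, and

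$$\omega(w)=\big(D_1\ell_0(w^1,w^2)-D_1\ell_0(0,0),\ 0\big)+2Cw .$$

In particular, $\omega(0)=0$. If $\omega$ were a gradient, its Jacobian would be symmetric, so the mixed derivatives $D_2D_1\ell_0$ would vanish identically. Since $A_0$ and $B_0$ are convex, this would give i). Hence Assumption 2 holds.

The only term of (7) that involves both controls is $\ell_0(u^1,w^2)$, where $u=a^z$ and $w=b^z$. So the game of Theorem 3 has coupling $\ell_0$, and it violates ii), iii) and iv). ∎

We finish with the consequence for tunings. Lemma 1 provides tunings that are close to the original control in the weak sense of its part iv). One could hope to treat coupled costs by finding tunings that are close in $L^1$. On Lipschitz domains this is impossible in general.

**Corollary 8.** *Consider the system $Y'=\beta\in U$ in the domain $\Omega$ of Theorem 3, with $\bar y$ and $x_\varepsilon$ as in its proof. There is $c_1>0$ with the following property. For every small $\varepsilon>0$ and every non-anticipating map $\Theta:\mathcal B\to\mathcal B$, there is a control $\beta$ whose trajectory from $\bar y$ stays in $\overline\Omega$, and for which either the trajectory of $\Theta[\beta]$ from $x_\varepsilon$ exits by time $6$, or*

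$$\int_0^6|\Theta[\beta]-\beta|\,dt\ge c_1 .$$

*Proof.* Regard $\Theta$, with $\alpha^*=0$, as a strategy of $X$, and take $\beta$ from step 9. Suppose that $X$ does not exit by time $6$. Then the estimates of steps 3 and 8 show that $\int_0^6e^{-\lambda t}\ell\,dt\ge\mu$.

On the other hand, $m$ is Lipschitz and vanishes on the diagonal, and $|X-Y|\le\varepsilon+\int_0^6|\Theta[\beta]-\beta|\,dt$ on $[0,6]$. Therefore

$$\mu\le C\Big(\varepsilon+\int_0^6|\Theta[\beta]-\beta|\,dt\Big),$$

with $C$ independent of $\varepsilon$ and $\Theta$. Take $c_1=\mu/(2C)$. ∎
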